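# Speech Decomposition via Triple Information Bottleneck: An Exact Criterion without Independence or Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

SpeechSplit separates content, rhythm and pitch by passing speech through three information bottlenecks. Its main theorem asserts that this succeeds when the components are independent and each bottleneck equals the entropy of its component. We show that the assertion is false as stated, and we determine exactly the positive joint laws for which it holds. The criterion concerns how the values of each component are ranked by probability, and it allows arbitrarily strong dependence. We then bound the error under loose bottlenecks and imperfect reconstruction, with no dependence on alphabet size. For every marginal law, the dependence of the rhythm and content bounds on their own slack is optimal, up to an absolute factor and an additive term linear in the slack. On finite alphabets with strict rankings, an entropy penalty gives exact decomposition without tuning any bottleneck. For causal networks on i.i.d. syllables, this guarantee is uniform in the length of the utterance.

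## 1. Introduction

An utterance tells a listener what was said, by whom, with what intonation and at what pace. These four components are called *content*, *timbre*, *pitch* and *rhythm*. A representation that stores them separately lets us edit one and keep the others.

SpeechSplit (Qian et al., 2020) learns such a representation without transcriptions. One encoder sees the speech, a second sees randomly resampled speech, and a third sees a randomly resampled pitch contour. A decoder rebuilds the speech from the three codes and the speaker label. Theorem 1 of that paper states that every optimal solution is disentangled, provided that the components are independent and the code entropies are set exactly.

These conditions are demanding. Rhythm depends on the speaker, the entropies are unknown, and training does not reach zero loss. They also turn out to be insufficient, because an encoder can permute its code words according to something the decoder learns elsewhere. This raises the question: when do three bottlenecks force a decomposition?

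In this paper we answer it in four steps.

- Theorem 1 gives a necessary and sufficient condition on the joint law, without assuming independence.
- Theorem 2 bounds the error at any bottleneck slack and any reconstruction error, and gives a lower bound for each marginal law.
- Theorem 3 replaces bottleneck tuning by a penalty whose minimizers are exactly disentangled.
- Theorem 4 extends this to long utterances for causal networks. One syllable of look-ahead destroys the guarantee.

The common principle is that a tight bottleneck transmits the probability *rank* of a value in its context. The code identifies the component when this rank has the same meaning in every context.

## 2. Related Work

**Bottleneck Guarantees.** AutoVC (Qian et al., 2019) introduced the bottleneck argument for timbre. SpeechSplit extended it to three codes, and we keep its plan of treating the codes one at a time, rhythm first. SpeechSplit 2.0 (Chan et al., 2022) reduces tuning by signal processing, with empirical support. Svirsky et al. (2025) analyze conversion under an independence constraint on the code.

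For two continuous factors that are independent or nearly so, Wang et al. (2025) bound the mutual information between learned codes. Their sign-flip example shows that such a bound does not imply correct editing, and their editing guarantees use a second view or a linear model. Our counterexample is a discrete relative of theirs. Our positive results recover the components themselves.

**Identifiability.** Independence alone does not identify latent factors (Hyvärinen and Pajunen, 1999; Locatello et al., 2019). Paired augmentations identify the invariant block (von Kügelgen et al., 2021), and structured families of augmentations identify individual style factors (Eastwood et al., 2023). Here there is one augmentation and no paired loss.

**Source Coding.** Our closest tool is conditional compression. Li (2025, Proposition 8) shows that, among codes from which $X$ can be recovered given $W$, the conditional rank of $X$ has least entropy, and that all minimizers have its law. He also notes that this rank can equal $X$ under dependence, and traces related ideas to Shannon (1951). Our Lemma A.2 is the equality case of that argument.

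Ho and Verdú (2010) bound the entropy gap under majorization from below by a divergence between the two laws. Our Lemma A.1 controls the probability that the two *variables* differ, and permits decoding errors. Confusability comes from zero-error coding (Witsenhausen, 1976; Alon and Orlitsky, 1996). Minimizing a sum of code entropies goes back to Barlow et al. (1989).

## 3. Background: Order in Speech Components

Logarithms are natural. Let $X$ take $n\le\infty$ values, each with positive probability given every value of a context $W$.

**Order.** We call $X$ *ordered given $W$* if its values can be numbered $1,2,\dots$ so that
$$p(1\mid w)\ge p(2\mid w)\ge\cdots\qquad\text{for every }w.$$
It is *strictly ordered* if all these inequalities are strict. If $X$ is independent of $W$, it is ordered. We write $p_k=\Pr[X=k]$, with $p_k=0$ for $k>n$.

**Margin.** For ordered $X$, put $\gamma_k=\inf_w\{1-p(k+1\mid w)/p(k\mid w)\}$ for $k<n$, and $\gamma_k=1$ for $k\ge n$. Define
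$$\mu_X(\gamma)=\sum_{k:\,\gamma_k<\gamma}p_k,\qquad \Phi_X(x)=\inf_{0<\gamma\le1}\Big\{\mu_X(\gamma)+\frac{x}{\gamma^2}\Big\}.$$
Thus $\mu_X$ is the mass of nearly tied values, much as in margin conditions for classification. If every margin is at least $\gamma>0$, then $\Phi_X(x)\le x/\gamma^2$. For a Zipf law $p_k\propto k^{-s}$ independent of $W$, we have $\mu_X(\gamma)\asymp\gamma^{s-1}$, so $\Phi_X(x)\asymp x^{(s-1)/(s+1)}$ as $x\to0$.

**Cost of Errors.** For $H(X)<\infty$, define
$$\psi_X(\eta)=\inf_{t\ge0}\Big\{(2+t)\eta+\sum_kp_k\big(\log(1/p_k)-t\big)_+\Big\}.$$
This function is nondecreasing and tends to $\psi_X(0)=0$ as $\eta\to0$. On a finite alphabet, $\psi_X(\eta)\le\eta\,(2+\log(1/p_n))$.

## 4. Exact Speech Decomposition

### 4.1 Problem Formulation

Content $C$, rhythm $R$, pitch $F$ and timbre $V$ take values in finite or countable sets, each with at least two elements. Their joint mass function $p$ is positive on the product set, and $H(C),H(R),H(F)$ are finite. The spectrogram and the speaker label are
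$$S=g_s(C,R,F,V),\qquad U=g_u(V),$$
with $g_s,g_u$ one-to-one. Let $P$ be the pitch contour and $A$ the random resampling. The autoencoder is
$$Z_c=E_c(A(S)),\quad Z_r=E_r(S),\quad Z_f=E_f(A(P)),\quad \hat S=D(Z_c,Z_r,Z_f,U),$$
and its loss is $L=\mathbb E\|\hat S-S\|^2$. The maps are unrestricted, and code words lie in a countably infinite set. Each encoder may use its own independent random seed.

The codes are *disentangled* if, almost surely,
$$Z_c=h_c(C),\qquad Z_r=h_r(R),\qquad Z_f=h_f(F)\tag{1}$$
for one-to-one maps $h_c,h_r,h_f$. The bottlenecks are
$$H(Z_c)\le H(C),\qquad H(Z_r)\le H(R),\qquad H(Z_f)\le H(F).\tag{2}$$

Write $Y=(A(S),A(P))$. Two rhythms $r,r'$ are *confusable* at $(c,f,v)$ if the laws of $Y$ given $(c,r,f,v)$ and $(c,r',f,v)$ have total variation distance less than 1.

*Assumption 1:* Any two rhythms are confusable at every $(c,f,v)$.

*Assumption 2:* $A(S)$ determines $(C,F)$, and $A(P)$ determines $F$.

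*Assumption 3:* $P=g_p(F,R)$, and the randomness in $A$ is independent of the components. The two uses of $A$ may share this randomness.

A choice of $(g_s,g_u,g_p,A)$ satisfying these assumptions is called a *front end*.

### 4.2 The SpeechSplit Theorem and Its Limitations

Qian et al. (2020, Theorem 1) claim that independence and equality in (2) force (1) at every minimizer of $L$. Here is a counterexample.

Let $C,R,F,V$ be independent fair bits, $S=(C,R,F,V)$ and $P=(F,R)$. With probability $1/2$, let $A$ erase $R$ from both inputs. Take
$$Z_c=C\oplus V,\qquad Z_r=R\oplus C,\qquad Z_f=F.$$
All their hypotheses hold, as do Assumptions 1–3. The decoder recovers $C$ and then $R$, so $L=0$. Yet $I(Z_c;C)=I(Z_r;R)=0$. The published proof applies a lemma about functions of $R$ to $Z_r$, which may depend on all of $S$.

Our assumptions spell out three points that the original wording leaves open. Each is needed, even for independent components without ties.

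- *Confusability holds in each context, and not just on average.* Otherwise, let $C,R$ be i.i.d. biased bits and let $A$ leave one speaker untouched. For that speaker, the content and rhythm encoders can trade roles.
- *The contour is contaminated too.* Otherwise, take $A(P)=(F,R)$ with $F,R$ i.i.d. biased bits. The pitch and rhythm encoders can trade roles.
- *Pitch survives in $A(P)$.* Otherwise (1) is unattainable.

### 4.3 The Order Condition

We call the joint law *order-consistent* if the following hold.

- **(O1)** $R$ is strictly ordered given $(C,F,V)$.
- **(O2)** $C$ is ordered given $(R,F,V)$, and strictly ordered given $(F,V)$.
- **(O3)** $F$ is ordered given $R$.

Every law that decreases strictly in each of $c,r,f$ qualifies. On finite alphabets these laws form a nonempty open set, whereas the independent laws form a null set.

The dependence can be strong. For example, let $C,R,F$ be independent geometric variables given the speaker, with arbitrary speaker-dependent means. This law is order-consistent. With many speakers and widely separated means, $I(R;V)$ is arbitrarily large.

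### 4.4 Why Does Order Force Decomposition?

Consider rhythm first. Resampling can hide any difference in rhythm from the other two encoders. So the rhythm encoder needs distinct words for distinct rhythms in each context. The cheapest assignment gives the commonest word to the likeliest rhythm, the next word to the next rhythm, and so on. Under (O1), this assignment ignores the context and uses the whole budget.

The same reasoning applies to content and pitch, with one difference. Their encoders cannot rely on seeing the rhythm, so they cannot use it to break ties. The content encoder can still use $(F,V)$, while the pitch encoder has nothing else to use. This explains the three different conditions.

**Theorem 1.** *For a joint law as in Section 4.1, the following are equivalent.*

*(a) For every front end, every minimizer of $L$ subject to (2) is disentangled.*

*(b) The law is order-consistent.*

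*The equivalence also holds with equalities in (2).*

For independent components, Assumption 1 can be weakened. This is useful because a resampler with bounded stretch only confuses nearby rhythms.

**Corollary 1.** *For independent components, (a) holds if and only if neither $C$ nor $R$ has two equally likely values. In that case Assumption 1 can be replaced by connectedness of the confusability graph at each $(c,f,v)$.*

No other learning method can handle the excluded independent laws. Exchange two tied values of $C$ or $R$ whenever $F=f_0$. The new components have the same law, satisfy the same assumptions and generate the same observations. No code satisfies (1) for both descriptions.

The proofs are in Appendix A.

## 5. Relaxing the Information Bottleneck

Let $\kappa$ be the infimum of one minus the total variation distances in Assumption 1. We assume $\kappa>0$, which is automatic on finite alphabets. Given one-to-one maps $h_r,h_c,h_f$, the disentanglement errors are
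$$\xi_r=\Pr[Z_r\ne h_r(R)],\quad \xi_c=\Pr[Z_c\ne h_c(C)],\quad \xi_f=\Pr[Z_f\ne h_f(F)].$$

### 5.1 What If the Bottlenecks Are Too Wide?

Let $\delta$ be the error probability of some rule that guesses $(C,R,F)$ from the codes and $U$. If distinct spectrograms are at distance at least $\rho$, then rounding $\hat S$ and applying Markov's inequality gives $\delta\le4L/\rho^2$.

**Theorem 2.** *(a) Suppose each of $R,C,F$ is ordered given the other three components, as it is for every independent law. Suppose the code entropies exceed the limits (2) by at most $\varepsilon_c,\varepsilon_r,\varepsilon_f\ge0$. Then there are one-to-one maps with*
$$\begin{aligned}
\xi_r&\le300\,\Phi_R\big(\varepsilon_r+2\psi_R(2\delta/\kappa)\big),\\
\xi_c&\le300\,\Phi_C\big(\varepsilon_c+2\psi_C(\delta+\xi_r)\big),\\
\xi_f&\le300\,\Phi_F\big(\varepsilon_f+2\psi_F(\delta+\xi_r+\xi_c)\big).
\end{aligned}$$

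*(b) For every marginal law of $R$ and every $\varepsilon>0$, there is a model with independent components and that marginal, and an autoencoder with $L=0$, $\varepsilon_r=\varepsilon$ and $\varepsilon_c=\varepsilon_f=0$, such that every map $h_r$ has*
$$\xi_r\ge\Phi_R(\varepsilon)/32-\varepsilon.$$
*The same holds with rhythm and content exchanged.*

Thus the error is at most linear in the slack under a uniform margin. For Zipf laws, its worst-case order is exactly $\varepsilon^{(s-1)/(s+1)}$. We do not claim that the propagation of error from one code to the next is optimal. The proof is in Appendix B.

### 5.2 Must the Bottlenecks Be Tuned?

Drop (2) and minimize
$$J_\lambda=L+\lambda H(Z_r)+\lambda^2H(Z_c)+\lambda^3H(Z_f).$$
Disentangled codes attain $J_\lambda^*=\lambda H(R)+\lambda^2H(C)+\lambda^3H(F)$.

Let the alphabets be finite. Let $p_*$ be the least joint mass, $\rho$ the least distance between spectrograms, and $\Lambda=2+\log(1/p_*)$. For a margin $\gamma\in(0,1]$, put
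$$K=\max\Big\{\frac{300}{\gamma^2},\ \frac{16\Lambda(1+\rho^{-2})}{\kappa p_*}\Big\}.$$

**Theorem 3.** *Suppose $R$ and $C$ are each ordered given the other three components, with all margins at least $\gamma>0$, and (O3) holds. For every $0<\lambda\le1/(6K^2)$ and every autoencoder, there are one-to-one maps with*
$$J_\lambda-J_\lambda^*\ \ge\ \frac L2+\frac{\lambda\xi_r+\lambda^2\xi_c+\lambda^3\xi_f}{2K}.\tag{3}$$
*In particular, the minimizers of $J_\lambda$ are exactly the disentangled autoencoders with zero loss.*

So every sufficiently small $\lambda$ works, and no entropy has to be known. Ties in pitch are allowed. The theorem covers every independent law on finite alphabets for which Theorem 1(a) holds.

### 5.3 Long Utterances

Let an utterance consist of $T$ syllables whose triples $(C_t,R_t,F_t)$ are i.i.d. and independent of the speaker $V$. Each syllable passes through the front end with fresh randomness.

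For $T\ge2$, ties between rhythm sequences are unavoidable. The rhythm encoder can exchange $R_1$ and $R_2$ for one speaker, at no cost in loss or entropy. This needs just one syllable of look-ahead.

Call the autoencoder *causal* if each encoder's $t$-th word uses only its inputs up to time $t$, and $\hat S_t$ uses only $U$ and the words up to time $t$. Measure loss and entropies per syllable, and set
$$\xi_r=\frac1T\sum_{t=1}^T\Pr\big[Z_{r,t}\ne h_{r,t}(R_t;Z_{r,<t})\big],$$
where $h_{r,t}$ is one-to-one in its first argument. Define $\xi_c,\xi_f$ likewise. If these errors vanish, induction on $t$ gives (1) for the whole sequences.

**Theorem 4.** *Let the alphabets be finite. Suppose each of $C_t,R_t,F_t$ is ordered given the other two, with all margins at least $\gamma>0$. Then (3) holds for every $T$, every causal autoencoder and every $0<\lambda\le1/(6K^2)$, where $K$ is the constant for a single syllable.*

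Theorems 3 and 4 are proved in Appendix C.

## 6. Conclusion

Three bottlenecks force a decomposition exactly when the components are order-consistent. Independence is neither necessary nor sufficient. The margins between successive probabilities govern the effect of slack, and an entropy penalty can replace tuning. These results concern discrete components and population objectives. Continuous components, finite samples and training dynamics are not treated here.

## Appendix A. Proof to Theorem 1

We use five lemmas. The first two concern a single code, the third isolates the rhythm code, and the last two give the two implications. Write $[k]=\{1,\dots,k\}$.

**Lemma A.1.** *Let $X$ be ordered given $W$ and numbered accordingly. Number the words of a code $Z$ so that $q_i=\Pr[Z=i]$ is nonincreasing. Suppose $H(X),H(Z)<\infty$, and $\Pr[d(Z,W)\ne X]\le\eta$ for some map $d$ into the alphabet of $X$. Put $u_i=\sqrt{p_i}-\sqrt{q_i}$. Then*
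$$\sum_iu_i^2\le H(Z)-H(X)+\psi_X(\eta),\tag{4}$$
$$\Pr[Z\ne X]\le300\,\Phi_X\big(H(Z)-H(X)+2\psi_X(\eta)\big).\tag{5}$$

In the original labels, (5) bounds $\Pr[Z\ne h(X)]$ for a one-to-one $h$. If $Z$ has too few words, $h$ is completed with unused ones.

*Proof.* **Step 1: linearizing the entropy.** Restrict to the indices with $p_i+q_i>0$, which form an initial segment. Set
$$m_i=\max(q_i,e^{-2}p_i),\qquad \ell_i=\log(1/m_i),\qquad \Delta_k=\ell_{k+1}-\ell_k\ge0.$$
Here $k$ ranges over the indices that have a successor in the segment. We have $0\le\ell_i\le\min\{\log(1/q_i),\,2+\log(1/p_i)\}$, so $\mathbb E\ell_Z$ and $\mathbb E\ell_X$ are finite. Moreover,
$$H(Z)-H(X)-\mathbb E[\ell_Z-\ell_X]=\sum_i\Big(q_i\log\frac{m_i}{q_i}+p_i\log\frac{p_i}{m_i}+q_i-p_i\Big).$$
If $m_i=q_i$, the summand is at least $u_i^2$, because $p_i\log(p_i/q_i)\ge2p_i-2\sqrt{p_iq_i}$. Otherwise it is at least $p_i+q_i\ge u_i^2$.

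Put $a_k=\Pr[X\le k<Z]$ and $b_k=\Pr[Z\le k<X]$. Telescoping $\ell_Z-\ell_X$ gives
$$H(Z)-H(X)\ge\sum_k\Delta_k(a_k-b_k)+\sum_iu_i^2.\tag{6}$$

**Step 2: an exchange inequality.** Fix $k$ and let $B_w=\{d(1,w),\dots,d(k,w)\}$. Then $|B_w\setminus[k]|\le|[k]\setminus B_w|$. Given $w$, each element of the first set has probability at most $(1-\gamma_k)p(k\mid w)$. Each element of the second has probability at least $p(k\mid w)$. Hence
$$\Pr[X\in B_W\setminus[k]]\le(1-\gamma_k)\Pr[X\in[k]\setminus B_W].$$
Let $\mathcal E=\{d(Z,W)\ne X\}$. Then
$$b_k\le\Pr[X\in B_W\setminus[k]]+\Pr[\mathcal E,\,X>k],$$
$$\Pr[X\in[k]\setminus B_W]\le a_k+\Pr[\mathcal E,\,X\le k].$$
Since also $b_k\le\Pr[X>k]$, we obtain
$$b_k\le(1-\gamma_k)a_k+\eta_k,\qquad \eta_k:=\min(\eta,\Pr[X>k]).\tag{7}$$
For every $t\ge0$,
$$\sum_k\Delta_k\eta_k\le\int_0^\infty\min(\eta,\Pr[\ell_X>s])\,ds\le(2+t)\eta+\mathbb E(\ell_X-2-t)_+.$$
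Thus $\sum_k\Delta_k\eta_k\le\psi_X(\eta)$. With (6) and (7), this yields
$$\sum_k\gamma_k\Delta_ka_k+\sum_iu_i^2\le H(Z)-H(X)+\psi_X(\eta),\tag{8}$$
which proves (4).

**Step 3: counting disagreements.** Fix $\gamma\in(0,1]$ and let $\pi_k=\Pr[Z\ne X,\ \min(Z,X)=k]$. Both $a_k+b_k$ and $p_k+q_k$ bound $\pi_k$. There are three cases.

*Case $\gamma_k<\gamma$.* Since $q_k\le2p_k+2u_k^2$, these indices contribute at most $3\mu_X(\gamma)+2\sum_iu_i^2$.

*Case $\gamma_k\ge\gamma$ and $\Delta_k\ge\gamma/2$.* By (7),
$$\pi_k\le2a_k+\eta_k\le\frac{4}{\gamma^2}\gamma_k\Delta_ka_k+\frac2\gamma\Delta_k\eta_k.$$

*Case $\gamma_k\ge\gamma$ and $\Delta_k<\gamma/2$.* Here $p_{k+1}\le e^{-\gamma}p_k$ and $m_{k+1}>e^{-\gamma/2}m_k\ge e^{-2}p_{k+1}$. Hence $q_{k+1}=m_{k+1}\ge e^{-\gamma/2}q_k$. With $\alpha=e^{-\gamma/4}$,
$$-u_{k+1}\ge\alpha\sqrt{q_k}-\alpha^2\sqrt{p_k}=(\alpha-\alpha^2)\sqrt{p_k}-\alpha u_k=(\alpha-\alpha^2)\sqrt{q_k}-\alpha^2u_k.$$
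Also $\alpha-\alpha^2=2e^{-3\gamma/8}\sinh(\gamma/8)\ge\gamma/6$. So $\sqrt{p_k}$ and $\sqrt{q_k}$ are both at most $6(|u_k|+|u_{k+1}|)/\gamma$. These indices contribute at most $288\gamma^{-2}\sum_iu_i^2$.

Adding the three cases and using (8),
$$\Pr[Z\ne X]\le3\mu_X(\gamma)+290\gamma^{-2}\big(H(Z)-H(X)+2\psi_X(\eta)\big).$$
Taking the infimum over $\gamma$ proves (5). ∎

**Lemma A.2.** *In Lemma A.1, let $W$ be discrete, $\eta=0$ and $H(Z)\le H(X)$. Then $Z=\sigma_W(X)$ almost surely, where each $\sigma_w$ is a permutation preserving $p(\cdot\mid w)$.*

*Proof.* By (4), $q=p$. For each finite $k\le n$ and each $w$ of positive probability,
$$\Pr[Z\le k\mid w]\le\Pr\big[X\in\{d(1,w),\dots,d(k,w)\}\mid w\big]\le\sum_{i\le k}p(i\mid w).$$
The two ends have the same average over $w$, so equality holds throughout. All $p(i\mid w)$ are positive, so $d(1,w),\dots,d(k,w)$ are distinct. Taking differences in $k$ gives $p(d(k,w)\mid w)=p(k\mid w)$.

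Finally, $Z$ lies in the alphabet of $X$, and $X=d(Z,w)$ takes every value given $w$. So $d(\cdot,w)$ is a permutation of that alphabet. Let $\sigma_w$ be its inverse. ∎

**Lemma A.3.** *Suppose a rule $G_r(Z_c,Z_r,Z_f,U)$ guesses $R$ with error at most $\delta$, and let $W=(C,F,V)$. If $\delta=0$, then $R$ is a function of $(Z_r,W)$. If $\kappa>0$, some function of $(Z_r,W)$ guesses $R$ with error at most $2\delta/\kappa$.*

*Proof.* Put $\beta(r,z,w)=\Pr[G_r(Z_c,z,Z_f,U)\ne r\mid R=r,W=w]$. Given the four components, $Z_r$ is independent of $(Z_c,Z_f)$. Therefore $\mathbb E\,\beta(R,Z_r,W)\le\delta$.

For fixed $z,w$, the guess is a randomized function of $Y$. So for $r\ne r'$, the sum $\beta(r,z,w)+\beta(r',z,w)$ is at least one minus the total variation distance in Assumption 1. In particular it is positive, and at least $\kappa$.

Hence at most one $r$ has $\beta(r,z,w)=0$, which proves the first claim. Likewise at most one $r$ has $\beta(r,z,w)<\kappa/2$. Guess that value when it exists. Markov's inequality bounds the error by $2\delta/\kappa$. ∎

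We also use the following fact, which holds because a channel cannot increase total variation.

> (∗) If $Z_c$ or $Z_f$ is almost surely a function of $(C,R,F,V)$, then in each context it takes the same value at confusable rhythms.

**Lemma A.4.** *Order consistency implies statement (a) of Theorem 1.*

*Proof.* By Assumption 2, disentangled codes are available. They meet (2) with equality and allow $L=0$. So every minimizer has $L=0$. As $g_s$ is one-to-one, there are error-free rules $G_c,G_r,G_f$ for the three components. We renumber each code as in Lemma A.1.

*Rhythm.* By Lemma A.3, $R$ is a function of $(Z_r,C,F,V)$. Lemma A.2 gives $Z_r=\sigma_{C,F,V}(R)$. By (O1) the conditional masses are distinct, so each permutation is the identity. Hence $Z_r=R$.

*Content, up to a permutation.* Let $W=(R,F,V,Z_f)$. Then $C$ is a function of $(Z_c,W)$. By Assumption 3, $Z_f$ is independent of $(C,V)$ given $(R,F)$. So the law of $C$ given $W$ is its law given $(R,F,V)$. By (O2) and Lemma A.2, $Z_c=\sigma_W(C)$ with $\sigma_W$ preserving this law. Consequently, $(Z_c,W)$ and $(C,W)$ have the same joint law.

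*Pitch.* The identity $F=G_f(Z_c,R,Z_f,U)$ involves only $(Z_c,W)$. By the equality of laws, $F=G_f(C,R,Z_f,U)$ almost surely. Fix any $(c_0,v_0)$. Positivity of $p$ and the conditional independence above give
$$F=G_f(c_0,R,Z_f,g_u(v_0))\quad\text{almost surely}.$$
By (O3) and Lemma A.2, $Z_f=\tau_R(F)$ for permutations $\tau_r$. By (∗) they are all equal, so $Z_f=h_f(F)$ with $h_f$ one-to-one.

*Content, completed.* Now $\sigma_W$ depends only on $(R,F,V)$, and by (∗) only on $(F,V)$. The permutation $\sigma_{f,v}$ preserves $p(\cdot\mid r,f,v)$ for every $r$, and hence preserves $p(\cdot\mid f,v)$. These masses are distinct by (O2), so $Z_c=C$. ∎

**Lemma A.5.** *If the law is not order-consistent, some front end admits zero-loss codes that meet (2) with equality and violate (1).*

*Proof.* Suppose $X$ is not strictly ordered given a nonconstant discrete context $W$. Number its values by nonincreasing marginal probability. There are $k,w_0$ with $p(k\mid w_0)\le p(k+1\mid w_0)$. If $X$ is not ordered, we can choose them so that the inequality is strict.

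Let $X'$ be $X$ with $k$ and $k+1$ exchanged on the event $W=w_0$. This moves a nonnegative mass from $k+1$ to $k$, where $p_k\ge p_{k+1}$. Thus $H(X')\le H(X)$, strictly if $X$ is not ordered. The pair $(X',W)$ determines $X$, but $X'$ is not a function of $X$.

Let $S$ encode $(C,R,F,V)$ and let $P=(F,R)$. Let $A$ replace $R$ by an erasure symbol in both inputs, with probability $\theta\in(0,1)$. Start from $Z_c=C$, $Z_r=R$, $Z_f=F$, and change one code.

- If (O1) fails, take $Z_r=R'$ with $W=(C,F,V)$.
- If $C$ is not strictly ordered given $W=(F,V)$, take $Z_c=C'$.
- In the remaining cases, either $X=C$ is not ordered given $W=(R,F,V)$, or $X=F$ is not ordered given $W=R$. Let its encoder send $(0,X')$ when there is no erasure and $(1,X)$ otherwise. The entropy is $h_2(\theta)+(1-\theta)H(X')+\theta H(X)$, where $h_2$ is binary entropy. This is below $H(X)$ for small $\theta$.

In each case the decoder reads $W$ from $U$ and the unchanged codes, and undoes the exchange. So $L=0$ and (2) holds, while (1) fails. Appending independent noise of suitable entropy to the changed code gives equality in (2). ∎

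Lemmas A.4 and A.5 prove Theorem 1.

*Proof of Corollary 1.* For independent components, order consistency says exactly that $C$ and $R$ have no ties.

For the second claim, let $Z=(Z_c,Z_r,Z_f)$ be the codes of a minimizer. Zero loss, independence and (2) give
$$H(C,R,F)=I(Z;C,R,F\mid V)\le H(C,R,F)-H(Z\mid C,R,F,V).$$
So $Z$ is a function of the components. By (∗) and connectedness, $Z_c$ and $Z_f$ do not depend on $R$. Hence $R$ is a function of $(Z_r,C,F,V)$. These are the only consequences of Assumption 1 used in Lemma A.4. ∎

## Appendix B. Proof to Theorem 2

**Part (a).** Let $(G_c,G_r,G_f)$ be the guessing rule. We apply (5) three times.

1. For rhythm, take $W=(C,F,V)$. Lemma A.3 gives $\eta=2\delta/\kappa$.
2. For content, take $W=(R,F,V,Z_f)$. As in Lemma A.4, including $Z_f$ does not change the conditional law of $C$. The guess $G_c(Z_c,h_r(R),Z_f,U)$ gives $\eta=\delta+\xi_r$.
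3. For pitch, take $W=(C,R,V)$. The guess $G_f(h_c(C),h_r(R),Z_f,U)$ gives $\eta=\delta+\xi_r+\xi_c$.

Monotonicity of $\Phi$ gives the three bounds.

**Part (b).** Write $\mu=\mu_R$ and let $\gamma_*=\sup\{\gamma\in(0,1/2]:\gamma^2\mu(\gamma)\le\varepsilon\}$, which is positive. Since $\mu$ is left-continuous, $\gamma_*^2\mu(\gamma_*)\le\varepsilon$. Hence $\Phi_R(\varepsilon)\le2\varepsilon/\gamma_*^2$. If $\gamma_*\ge1/4$, the claimed bound is at most zero and there is nothing to prove.

Otherwise put $\gamma=2\gamma_*<1/2$, so that $\gamma^2\mu(\gamma)>\varepsilon$. Split $\{k:\gamma_k<\gamma\}$ by parity and let $I$ be the heavier class. Its mass $M=\sum_{k\in I}p_k$ exceeds $\varepsilon/(2\gamma^2)$. Let $\sigma$ exchange $k$ and $k+1$ for each $k\in I$. These pairs are disjoint.

Let $V$ be a Bernoulli variable with mean $t=\varepsilon/(4\gamma^2M)<1/2$, and use the front end of Lemma A.5. Take $Z_c=C$ and $Z_f=F$. Let $Z_r=R$ if $V=0$, and $Z_r=\sigma(R)$ if $V=1$. The decoder knows $V$, so $L=0$.

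Gibbs' inequality, together with $-\log(1-\gamma)\le2\gamma$, gives
$$H(Z_r)-H(R)\le t\sum_{k\in I}(p_k-p_{k+1})\log\frac{p_k}{p_{k+1}}\le2tM\gamma^2\le\varepsilon.$$
Given $R=k\in I$, any fixed guess of $Z_r$ fails with probability at least $t$. So every $h_r$ has
$$\xi_r\ge tM=\frac{\varepsilon}{16\gamma_*^2}\ge\frac{\Phi_R(\varepsilon)}{32}.$$
The content encoder also sees $V$ in this front end, so the same construction applies to content. ∎

## Appendix C. Proofs to Theorems 3 and 4

We may assume that all code entropies are finite. Write $\Gamma_r=H(Z_r)-H(R)$, and define $\Gamma_c,\Gamma_f$ likewise. These numbers may be negative. It suffices to prove
$$\Gamma_r\ge\frac{\xi_r}K-KL,\qquad \Gamma_c\ge\frac{\xi_c}K-K(L+\xi_r),\qquad \Gamma_f\ge\frac{\xi_f}K-K(L+\xi_r+\xi_c).\tag{9}$$
Indeed, (9) implies
$$J_\lambda-J_\lambda^*\ge(1-3K\lambda)L+\lambda\xi_r\Big(\frac1K-2K\lambda\Big)+\lambda^2\xi_c\Big(\frac1K-K\lambda\Big)+\frac{\lambda^3\xi_f}K,$$
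which gives (3) when $\lambda\le1/(6K^2)$.

For a component $X$ with all margins at least $\gamma$, inequality (5) and $\psi_X(\eta)\le\Lambda\eta$ give
$$H(Z)-H(X)\ge\frac{\gamma^2}{300}\Pr[Z\ne h(X)]-2\Lambda\eta.\tag{10}$$

### C.1 Theorem 3

Use (10) with the first two contexts of Appendix B and $\delta\le4L/\rho^2$. This gives the first two inequalities in (9). Pitch needs a separate argument, since it may have ties.

Let $\eta=\delta+\xi_r+\xi_c$. Fix $(c_0,v_0)$ and set $d(z,r)=G_f(h_c(c_0),h_r(r),z,g_u(v_0))$. Since $Z_f$ is independent of $(C,V)$ given $(R,F)$,
$$\eta\ge\sum_{r,f}p(c_0,r,f,v_0)\Pr[d(Z_f,r)\ne f\mid r,f]\ge p_*\Pr[d(Z_f,R)\ne F].$$
Let $F$ have $n$ values, and number the words of $Z_f$ as in Lemma A.1. By (O3), inequality (4) applies with $W=R$. Since $u_i^2=q_i$ for $i>n$, it gives $\Pr[Z_f>n]\le\Gamma_f+\Lambda\eta/p_*$. So the event $B=\{Z_f>n\}\cup\{d(Z_f,R)\ne F\}$ satisfies
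$$\Pr[B]\le\Gamma_f+(\Lambda+1)\eta/p_*.$$

Suppose first that $\Pr[B]<\kappa p_*/2$. Then $\Pr[B\mid r,f]<\kappa/2$ for all $r,f$. Hence $d(\cdot,r)$ maps $[n]$ onto the pitch alphabet and has an inverse $\tau_r$, with
$$\Pr[Z_f=\tau_r(f)\mid r,f]>1-\kappa/2.$$
If $\tau_r(f)\ne\tau_{r'}(f)$, the two conditional laws of $Z_f$ would be more than $1-\kappa$ apart in total variation. This contradicts the definition of $\kappa$. So all $\tau_r$ equal one map $h_f$, and $\xi_f\le\Pr[B]$.

If instead $\Pr[B]\ge\kappa p_*/2$, choose any one-to-one $h_f$. In both cases $\kappa p_*\xi_f/2\le\Pr[B]$, and therefore
$$\Gamma_f\ge\frac{\kappa p_*}2\,\xi_f-\frac{\Lambda+1}{p_*}\Big(\frac{4L}{\rho^2}+\xi_r+\xi_c\Big).$$
This implies the third inequality in (9). ∎

### C.2 Theorem 4

Fix $t$. Let $\Pi$ consist of $V$, the encoder seeds, and all components and resampling randomness before time $t$. By causality, all earlier code words are functions of $\Pi$. The current triple and the current resampling randomness are independent of $\Pi$.

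Given $\Pi$, step $t$ is therefore a one-syllable autoencoder. Rounding $\hat S_t$ guesses the current triple with overall error $\delta_t\le4L_t/\rho^2$, where $L_t=\mathbb E\|\hat S_t-S_t\|^2$. Apply Lemma A.3 conditionally on $\Pi$ and average. This gives a guess of $R_t$ from $Z_{r,t}$ and $W=(C_t,F_t,\Pi)$ with error at most $2\delta_t/\kappa$.

Now condition only on $Z_{r,<t}=z$. This event is determined by $\Pi$. So it changes neither the marginal law of $R_t$ nor its law given $W$. Apply (10) under this conditioning, obtaining a map $h_{r,t}(\cdot\,;z)$, and average over $z$:
$$H(Z_{r,t}\mid Z_{r,<t})-H(R_t)\ge\frac{\gamma^2}{300}\,\xi_{r,t}-\frac{4\Lambda\delta_t}\kappa.$$
Here $\xi_{r,t}$ is the $t$-th probability in the definition of $\xi_r$.

For content, condition on $Z_{c,<t}$ and use $W=(R_t,F_t,Z_{f,t},\Pi)$. The law of $C_t$ given $W$ is its law given $(R_t,F_t)$. Replacing $Z_{r,t}$ by $h_{r,t}(R_t;Z_{r,<t})$ in the guessing rule gives average error at most $\delta_t+\xi_{r,t}$.

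For pitch, condition on $Z_{f,<t}$ and use $W=(C_t,R_t,\Pi)$. Replacing both other current words gives average error at most $\delta_t+\xi_{r,t}+\xi_{c,t}$.

Inequality (10) applies in both cases. Averaging over $t$ and using the chain rule for entropy proves (9) per syllable. ∎
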